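\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\numberwithin{table}{section}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\N}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\ul}{\underline}
\newcommand{\what}{\widehat}
\newcommand{\wtd}{\widetilde}
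\newcommand{\tail}{\lambda_{p+1\sim d}}

\title{On the Statistical Optimality of Frequent Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Frequent Directions sketch estimates a principal subspace from i.i.d.\ samples.
Its known guarantees leave an error of order $1/\ell$ for a sketch of size $\ell$, however many samples are read.
We prove that this error is absent when $\ell$ exceeds an explicit effective rank $r$, and that the sketch is inconsistent when $\ell<r$ and the data have a density.
For sub-Gaussian data and $\ell\ge25r$, the sketch attains the minimax rate of offline PCA, with no logarithmic factor, no learning rate and no cold start.
For every $\ell>r$ we compute its exact asymptotic risk, which is at most $(1-r^2/\ell^2)^{-1}$ times that of offline PCA.
\end{abstract}

\smallskip
{\bf Key words.} Frequent Directions, Matrix sketching, Principal component analysis, Streaming algorithms

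\smallskip
{\bf AMS subject classifications}. 62H25, 68W27, 65F55

\section{Introduction}\label{sec:intro}
Matrix sketches are a standard way to carry out principal component analysis (PCA) when the covariance matrix is too large to store.
Let $x\in\mathbb{R}^d$ be a centered random vector with covariance
\[
\Sigma=\E xx^{\T}=\sum_{i=1}^d\lambda_iu_iu_i^{\T},\qquad\lambda_1\ge\dots\ge\lambda_d .
\]
Write $\cU_q=\spn(u_1,\dots,u_q)$, $\gamma=\lambda_p-\lambda_{p+1}$ and $\lambda_{i\sim j}=\lambda_i+\dots+\lambda_j$.
The task is to estimate $\cU_p$ from independent copies $x_1,\dots,x_n$ of $x$.

Offline PCA returns the leading eigenvectors of $S_n=\sum_{t\le n}x_tx_t^{\T}$.
Its benchmark is the minimax bound of Vu and Lei~\cite{VL}.
Apply their bound in a subspace of dimension $p+\lfloor\tail/\lambda_{p+1}\rfloor$.
It shows that, over Gaussian distributions with given $\lambda_p,\lambda_{p+1}$ and tail sum at most $\tail$, and for large $n$,
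\begin{equation}\label{eq:minimax}
\inf_{\wtd\cU}\sup\E\N{\sin\Theta(\wtd\cU,\cU_p)}_{\F}^2\ge c\,\frac{p\lambda_p\tail}{\gamma^2n}.
\end{equation}

Frequent Directions (FD) was introduced by Liberty~\cite{Lib} as a matrix version of the Misra--Gries counters~\cite{MG}.
It keeps a positive semidefinite matrix $B_t$ of rank less than $\ell$, in $O(d\ell)$ memory.
Starting from $B_0=0$, it computes
\[
A_t=B_{t-1}+x_tx_t^{\T},\qquad B_t=(A_t-\delta_tI)_+,
\]
where $\delta_t$ is the $\ell$th largest eigenvalue of $A_t$ and $(\cdot)_+$ sets negative eigenvalues to zero.
The sketch size $\ell$ is its only parameter.

The existing theory of FD concerns arbitrary streams.
Ghashami et al.~\cite{GLPW} proved that $\N{S_n-B_n}_2$ is at most the sum of the $d-p$ smallest eigenvalues of $S_n$ divided by $\ell-p$, and that this trade-off between space and error is optimal in the worst case.
With the Davis--Kahan theorem, this bounds the sine of the largest angle by the offline error plus a term of order
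\begin{equation}\label{eq:floor}
\frac{\tail}{(\ell-p)\gamma}.
\end{equation}
This term does not decrease with $n$, so the argument reaches the rate in \eqref{eq:minimax} only if $\ell$ grows like $\sqrt n$.
The variants in \cite{DGP,Luo} have guarantees of the same type.
Experiments in \cite{GLPW} show FD to be much more accurate than its analysis predicts.
On the other hand, Mitliagkas et al.~\cite{MCJ} argued, with randomized sketches in mind, that worst-case sketching is ill suited to statistical models.
This leaves a basic question:
\begin{quote}
\emph{With $\ell$ fixed, does FD find the principal subspace of i.i.d.\ data? If so, for which $\ell$, and how much is lost against offline PCA?}
\end{quote}
To our knowledge even consistency was unknown.

Statistical guarantees for one-pass PCA have mostly been proved for Oja's algorithm~\cite{Oja}; see \cite{Jain,AL,HNW}, and see \cite{EHG} for residual bounds for a block incremental SVD.
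Liang~\cite{Liang}, building on \cite{LGLL}, gave a rate for Oja's algorithm without logarithmic factors.
It requires a cold start phase and learning rates that depend on $\gamma$.
Xu and Li~\cite{XL} recently obtained the optimal spectral norm rate up to logarithms and a condition number, also using $\gamma$.
Pham et al.~\cite{PRS} removed the need to know $\gamma$ by averaging, and matched the leading term of the offline risk up to a constant factor.

We answer all three parts of the question. The answers depend on the effective rank
\begin{equation}\label{eq:r}
r=p+\frac{\tail}{\lambda_p}.
\end{equation}
For example, if $\lambda_i=i^{-a}$ with $a>1$, then $r\le pa/(a-1)$ in every dimension.
Our main result, Theorem~\ref{thm:main}, states that FD with $\ell\ge25r$ attains the offline rate at every sample size above a constant multiple of $r$.
Table~\ref{tab:cmp} compares it with earlier bounds.

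\begin{table}[t]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{llcccc}
\hline
Paper&Method&Squared error&Norm&Uses $\gamma$&Memory\\
\hline
Ghashami et al.~\cite{GLPW}&FD&$\text{offline}+\dfrac{\tail^2}{\gamma^2(\ell-p)^2}$&$2$&No&$d\ell$\\
Liang~\cite{Liang}&Oja&$\dfrac{\lambda_{1\sim p}\tail}{\gamma^2n}$&F&Yes&$dp$\\
Xu and Li~\cite{XL}&Oja&$\dfrac{p\lambda_1^2\nu^2(\ln n)^2}{\gamma^2n}$&$2$&Yes&$dp$\\
Pham et al.~\cite{PRS}&averaged Oja&$O(\varphi_d/n)$&F&No&$dp$\\
\hline
Theorem~\ref{thm:main}&FD, $\ell\ge25r$&$\dfrac{\lambda_p(\tail+p\lambda_{p+1})}{\gamma^2n}$&$2$&No&$d\ell$\\
Theorem~\ref{thm:exact}&FD, $\ell>r$&$(1+o(1))\varphi_\ell/n$&F&No&$d\ell$\\
\hline
\end{tabular}
\caption{Leading terms of $\N{\sin\Theta}^2$, at constant confidence or in expectation}\label{tab:cmp}
\begin{itemize}
\item Here $\nu^2=(\lambda_{p+1}/\lambda_1)\vee(\tail/\lambda_{1\sim p})$, so $2p\lambda_1^2\nu^2\ge\lambda_1(\tail+p\lambda_{p+1})$.
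The constant $\varphi_\ell$ is defined in \eqref{eq:phi}, and $\varphi_d$ is the constant of offline PCA.
\item The three bounds for Oja's algorithm require a number of samples that grows with $d$. Theorem~\ref{thm:main} does not.
\item Oja's algorithm uses less memory when $r\gg p$. By Theorem~\ref{thm:threshold}, FD cannot avoid this cost.
\end{itemize}
\end{table}

We also prove the following.
\begin{itemize}
\item Under a fourth moment condition, $B_n/n$ converges to $(\Sigma-\omega I)_+$ for an explicit level $\omega$ (Lemma~\ref{lm:limit}).
The covariance error therefore does have a floor, and no improvement of the bound on $\N{S_n-B_n}_2$ could remove \eqref{eq:floor}.
\item FD is consistent if $\ell>r$. If $\ell<r$, it is inconsistent for every distribution with a density and a finite fourth moment (Theorem~\ref{thm:threshold}).
\item For $\ell>r$ the exact asymptotic risk is at most $(1-r^2/\ell^2)^{-1}$ times the offline risk (Theorem~\ref{thm:exact}).
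The factor is $4/3$ at $\ell=2r$ and about $1.01$ at $\ell=10r$.
\end{itemize}

The method comes from Liang's analysis of Oja's algorithm~\cite{Liang}.
That analysis follows the off-diagonal coordinates of the iterate in the eigenbasis of $\Sigma$.
The normalization step cancels in these coordinates, and what remains is a nearly linear recursion that decouples entrywise and can be summed without losing a logarithm.
In FD, shrinkage plays the part of normalization, since it does not move the current eigenvectors.
It does affect later ones, so it does not cancel completely.
We show that its effect is a linear feedback of relative size $1/t$.
As a result, each entry follows Liang's recursion with a harmonic learning rate that the sketch sets by itself.

Section~\ref{sec:prelim} collects the tools and assumptions.
Section~\ref{sec:main} states the lemmas and derives the theorems from them.
The lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

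\subsection{Notation}
We write $e_j$ for the $j$th coordinate vector, $\N{\cdot}_2$ and $\N{\cdot}_{\F}$ for the spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order.
The $i$th entry of $x_t$ is $x_{t,i}$.
For a $d\times d$ matrix $Z$, $\ul Z$ is its trailing $(d-p)\times(d-p)$ block, and $\ul x$ consists of the last $d-p$ entries of $x$.
The maximum and minimum of two numbers are $a\vee b$ and $a\wedge b$.
The letters $c,C,C_0,C_1$ denote positive absolute constants.

\section{Preliminaries}\label{sec:prelim}
\subsection{Canonical Angles}
Let $U\in\mathbb{R}^{d\times p}$ have orthonormal columns, and let $\cU$ be a subspace of dimension at least $p$ with orthogonal projector $P$.
The sines of the canonical angles between $\spn(U)$ and $\cU$ are the singular values of $(I-P)U$.
They form the diagonal matrix $\sin\Theta(U,\cU)$.
If $\dim\cU=p$, then
\[
\N{UU^{\T}-P}_2=\N{\sin\Theta}_2,\qquad\N{UU^{\T}-P}_{\F}=\sqrt2\,\N{\sin\Theta}_{\F}.
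\]
We use the following form of the Davis--Kahan theorem.

\begin{lemma}[{\cite[Theorem~2]{YWS}}]\label{lm:DK}
Let $A$ and $A'$ be symmetric, and let $g>0$ be the difference between the $p$th and $(p+1)$st largest eigenvalues of $A$.
Then their leading $p$-dimensional eigenspaces satisfy $\N{\sin\Theta}_{\F}\le2\N{A-A'}_{\F}/g$.
\end{lemma}

\subsection{Orlicz Norms and Concentration}
For a real random variable $\xi$ and $a\in\{1,2\}$, let $\N{\xi}_{\psi_a}=\inf\{b>0:\E\exp(|\xi/b|^a)\le2\}$.
Thus $\N{\xi^2}_{\psi_1}=\N{\xi}_{\psi_2}^2$.
The next bound goes back to Koltchinskii and Lounici~\cite{KL}.

\begin{lemma}[{\cite[Theorem~1]{Zh}}]\label{lm:cov}
Let $Y_1,\dots,Y_N$ be i.i.d.\ positive semidefinite matrices with mean $\Xi\ne0$.
Suppose that $\N{v^{\T}Y_1v}_{\psi_1}\le\psi^2v^{\T}\Xi v$ for all $v$, and put $\rho=\tr\Xi/\N{\Xi}_2$.
If $y\ge1$ and $N\ge4\rho+y$, then with probability at least $1-\ee^{-y}$,
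\[
\Big\lVert\sum_{t\le N}(Y_t-\Xi)\Big\rVert_2\le C_1\psi^2\N{\Xi}_2\sqrt{N(4\rho+y)}.
\]
\end{lemma}

\begin{lemma}[{\cite{MS}}]\label{lm:max}
If $Z_t$ are the partial sums of i.i.d.\ random vectors in a normed space, then for all $a>0$,
\[
\Prob\Big\{\max_{t\le N}\N{Z_t}>30a\Big\}\le9\Prob\{\N{Z_N}>a\}.
\]
\end{lemma}

For random variables or matrices, $\xi_t=\cO(a_t)$ means that $\sup_t\E\N{\xi_t/a_t}^b<\infty$ for every $b\ge1$.
The bounds may depend on $\ell$ and on the distribution of $x$.
By H\"older's inequality, $\cO(a_t)\cO(a_t')=\cO(a_ta_t')$.
For martingale differences $\xi_t$ and $b\ge2$, Burkholder's inequality~\cite{Bur} and Minkowski's inequality give
\begin{equation}\label{eq:burk}
\Big\lVert\sum_t\xi_t\Big\rVert_{L^b}\le c_b\Big(\sum_t\N{\xi_t}_{L^b}^2\Big)^{1/2},
\end{equation}
where $c_b$ depends only on $b$. For matrices we apply this entrywise.

\subsection{Detailed Algorithm and Assumptions}
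In Algorithm~\ref{alg:FD}, the matrices $A_t$ and $B_t$ are stored through $d\times\ell$ factors.
Ties between eigenvalues are broken in any measurable way.

\begin{algorithm}[ht]
\caption{Frequent Directions for PCA}\label{alg:FD}
\begin{algorithmic}[1]
\STATE Set $B_0=0$.
\FOR{$t=1,2,\dots$}
\STATE $A_t=B_{t-1}+x_tx_t^{\T}$;
\STATE $\delta_t=$ the $\ell$th largest eigenvalue of $A_t$;
\STATE $B_t=(A_t-\delta_tI)_+$;
\STATE $\what U_t=$ orthonormal eigenvectors for the $p$ largest eigenvalues of $A_t$, and hence of $B_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We take $p<\ell\le d$ and $\lambda_{p+1}>0$.
If $\ell>d$ or $\lambda_{p+1}=0$, nothing is discarded and FD is offline PCA.
The algorithm commutes with orthogonal changes of basis, so we also take $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$.
The probabilistic statements use one of two moment conditions.

\begin{assumption}\label{asm:4}
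$M_4:=\E\N{x}_2^4<\infty$.
\end{assumption}
\begin{assumption}\label{asm:sg}
There is $\psi\ge1$ such that $\N{v^{\T}x}_{\psi_2}\le\psi(v^{\T}\Sigma v)^{1/2}$ for all $v\in\mathbb{R}^d$.
\end{assumption}

\section{Main Results}\label{sec:main}
All the results are expressed through the quantities
\[
Z_t=S_t-t\Sigma,\qquad w_t=(\delta_tI-A_t)_+,\qquad W_t=\sum_{s\le t}w_s,\qquad\Delta_t=\sum_{s\le t}\delta_s .
\]
The matrix $Z_t$ is the sampling error.
Up to a multiple of the identity, which does not affect eigenvectors, $W_t$ is the sketching error.

\subsection{Increments of One Iteration}
\begin{lemma}\label{lm:step}
The following hold for every stream, and remain true if each $\delta_t$ is replaced by any number between $0$ and the $\ell$th largest eigenvalue of $A_t$.
\begin{enumerate}
\item $B_t+\Delta_tI=S_t+W_t$, $\;w_tB_t=0$, and $0\preceq w_t\preceq\delta_tI$.
\item $(\ell-p)\Delta_t\le\tr\ul S_t$.
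\item Let $V=[e_1,\dots,e_k]$ and $H_t=V^{\T}S_tV-\Delta_tI_k$. If $H_t$ is nonsingular, then
\begin{equation}\label{eq:step}
W_tV-W_{t-1}V=-w_t\big[(I-VV^{\T})Z_tV+W_tV\big]H_t^{-1}.
\end{equation}
\end{enumerate}
\end{lemma}

Item~2 is the argument of \cite{GLPW}, and adding a multiple of $\Delta_tI$ back to the sketch is an idea of \cite{Luo}.
The worst-case analysis bounds the left side of \eqref{eq:step} by $\delta_t$.
The right side shows that it is much smaller, because $H_t$ grows like $t$ while $Z_t$ grows like $\sqrt t$.

\subsection{Whole Iteration Process}
To avoid any dependence on $\lambda_1/\lambda_p$, we measure the sampling error in a relative norm, in the spirit of \cite{JW}.
Put $\lambda_*=(\tail+p\lambda_{p+1})/r$. By \eqref{eq:r},
\begin{equation}\label{eq:lstar}
\lambda_{p+1}\le\lambda_*\le\lambda_p,\qquad\tail\le r\lambda_* .
\end{equation}
Let $D=\diag(\lambda_1,\dots,\lambda_p,\lambda_*,\dots,\lambda_*)$, and define a norm on symmetric matrices by
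\[
\N{Z}_*=\N{D^{-1/2}ZD^{-1/2}}_2\vee\frac{|\tr\ul Z|}{\tail}.
\]
Summing \eqref{eq:step} gives a deterministic statement.
It applies to any stream whose partial sums concentrate, whether or not the samples are independent.

\begin{lemma}\label{lm:whole}
Let $\ell\ge25r$, $0<\varepsilon\le1/10$ and $(10\varepsilon)^{3/2}n\ge1$. Put $m=\lceil(10\varepsilon)^{3/2}n\rceil$, and suppose that
\begin{equation}\label{eq:env}
\N{Z_t}_*\le\varepsilon n^{2/3}t^{1/3}\qquad\text{for }m\le t\le n.
\end{equation}
Then for every $q$ with $p\le q<d$ and $\lambda_{q+1}<\lambda_p$,
\[
\N{\sin\Theta(\what U_n,\cU_q)}_2\le\frac{100\,\varepsilon\sqrt{\lambda_p\lambda_*}}{\lambda_p-\lambda_{q+1}}.
\]
\end{lemma}

The exponent $1/3$ in \eqref{eq:env} leaves slack at early times.
This slack pays for a union bound over $t$ without a logarithm.

\begin{lemma}\label{lm:env}
There is an absolute constant $C_0\ge1$ with the following property.
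Under Assumption~\ref{asm:sg}, if $\zeta\ge1$ and $\varepsilon=C_0\psi^2\sqrt{(r+\zeta)/n}\le1/10$, then \eqref{eq:env} holds with probability at least $1-\ee^{-\zeta}$.
\end{lemma}

\subsection{Finite-Sample Estimation and Gap-free Feature}
\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm:sg} holds, $\ell\ge25r$, $\zeta\ge1$ and $n\ge C\psi^4(r+\zeta)$.
With probability at least $1-\ee^{-\zeta}$, for all $q$ with $p\le q<d$ and $\lambda_{q+1}<\lambda_p$,
\begin{equation}\label{eq:main}
\N{\sin\Theta(\what U_n,\cU_q)}_2^2\le C\psi^4\,\frac{\lambda_p(\tail+p\lambda_{p+1})}{(\lambda_p-\lambda_{q+1})^2\,n}\Big(1+\frac\zeta r\Big).
\end{equation}
\end{theorem}
\begin{proof}
Take $C=10^4C_0^2$ and $\varepsilon$ as in Lemma~\ref{lm:env}.
Then $\varepsilon\le1/10$ and $(10\varepsilon)^{3/2}n\ge100\varepsilon^2n\ge1$.
Apply Lemmas~\ref{lm:env} and~\ref{lm:whole}, and note that $\lambda_*(r+\zeta)=(\tail+p\lambda_{p+1})(1+\zeta/r)$.
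\end{proof}

Suppose $\gamma>0$ and take $q=p$.
Integrating over $\zeta$ and using $\N{\sin\Theta}_{\F}^2\le p\N{\sin\Theta}_2^2$ gives, with a larger $C$ and for $n\ge C\psi^4r$,
\[
\E\N{\sin\Theta(\what U_n,\cU_p)}_{\F}^2\le C\psi^4\,\frac{p\lambda_p(\tail+p\lambda_{p+1})}{\gamma^2n}+p\,\ee^{-cn/\psi^4}.
\]
The first term matches \eqref{eq:minimax} whenever $\tail\ge p\lambda_{p+1}$.
For $q>p$, the bound \eqref{eq:main} is gap-free in the sense of \cite{AL} and allows $\gamma=0$.
A single run satisfies it for all $q$.

The proof uses the algorithm only through Lemma~\ref{lm:step}.
Hence Theorem~\ref{thm:main} also holds for the buffered version of FD \cite[Algorithm~3.1]{GLPW}, which takes $O(d\ell)$ amortized time per sample.

\subsection{Limit of the Sketch and Lower Bound on Its Size}
From now on we consider Algorithm~\ref{alg:FD} as written, with any $\ell>p$. Define
\begin{equation}\label{eq:omega}
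\omega=\min_{0\le k<\ell}\frac{\lambda_{k+1\sim d}}{\ell-k},\qquad B_*=(\Sigma-\omega I)_+,\qquad\Omega=(\omega I-\Sigma)_+ .
\end{equation}
For $y\ge0$ let $f(y)=\sum_i(\lambda_i\wedge y)=\min_{0\le k\le d}(ky+\lambda_{k+1\sim d})$.
By \eqref{eq:omega}, $f(y)\ge\ell y$ for $y\le\omega$, with equality at $y=\omega$, and $f(y)<\ell y$ for $y>\omega$.
Since $f(\lambda_p)=r\lambda_p$, we obtain
\begin{equation}\label{eq:level}
\sum_i(\lambda_i\wedge\omega)=\ell\omega,\qquad\ell>r\Rightarrow\omega<\lambda_p,\qquad\ell<r\Rightarrow\omega>\lambda_p .
\end{equation}

\begin{lemma}\label{lm:limit}
Under Assumption~\ref{asm:4}, for every $n\ge1$,
\[
\E\N{B_n/n-B_*}_{\F}^2\le\frac{(\ell+1)M_4}{n},\qquad\frac1n\sum_{t\le n}\E\tr(B_t\Omega)\le M_4 .
\]
\end{lemma}

Directions with variance above $\omega$ thus gain weight linearly in time.
Directions with variance below $\omega$ keep a bounded weight on average, so a single new sample can rotate them.

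\begin{theorem}\label{thm:threshold}
Suppose that Assumption~\ref{asm:4} holds and $\gamma>0$.
\begin{enumerate}
\item If $\ell>r$, then for every $n\ge1$,
\[
\E\N{\sin\Theta(\what U_n,\cU_p)}_{\F}^2\le\frac{4(\ell+1)M_4}{(\lambda_p-(\lambda_{p+1}\vee\omega))^2\,n}.
\]
\item If $\ell<r$ and $\Prob\{v^{\T}x=0\}=0$ for every $v\ne0$, then
\[
\liminf_{n\to\infty}\frac1n\sum_{t\le n}\E\N{\sin\Theta(\what U_t,\cU_p)}_2>0 .
\]
In particular, $\spn(\what U_n)$ does not converge to $\cU_p$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 follows from \eqref{eq:level} and Lemmas~\ref{lm:DK} and~\ref{lm:limit}.

For item~2, write $\sigma_t=\N{\sin\Theta(\what U_t,\cU_p)}_2$ and $\what P_t=\what U_t\what U_t^{\T}$.
If $R$ commutes with $\what P_t$ and $\N{R}_2\le1$, then $R=\what P_tR+R(I-\what P_t)$, and so
\[
|e_{p+1}^{\T}Re_p|\le\N{\what P_te_{p+1}}_2+\N{(I-\what P_t)e_p}_2\le2\sigma_t .
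\]
Apply this to $R=(I+B_t)^{-1}$ at time $t$, and to $R'=(I+A_{t+1})^{-1}$ at time $t+1$.
The Sherman--Morrison formula gives
\[
2(\sigma_t+\sigma_{t+1})\ge|e_{p+1}^{\T}(R-R')e_p|\ge\frac{|x_{t+1}^{\T}Re_{p+1}|\,|x_{t+1}^{\T}Re_p|}{1+\N{x_{t+1}}_2^2}.
\]
Let $a$ be the minimum of $\E\big[|v^{\T}x|\,|v'^{\T}x|/(1+\N{x}_2^2)\big]$ over unit vectors $v,v'$.
By continuity, compactness and the hypothesis, $a>0$.
For $i\in\{p,p+1\}$ we have $\Omega_{ii}\ge\omega-\lambda_p>0$, and therefore
\[
\N{Re_i}_2\ge R_{ii}\ge\frac1{1+(B_t)_{ii}}\ge\Big(1+\frac{\tr(B_t\Omega)}{\omega-\lambda_p}\Big)^{-1}.
\]
Since $x_{t+1}$ is independent of $R$, Jensen's inequality and Lemma~\ref{lm:limit} yield
\[
\frac2n\sum_{t\le n}\E(\sigma_t+\sigma_{t+1})\ge\frac an\sum_{t\le n}\E\Big(1+\frac{\tr(B_t\Omega)}{\omega-\lambda_p}\Big)^{-2}\ge a\Big(1+\frac{M_4}{\omega-\lambda_p}\Big)^{-2}.\qedhere
\]
\end{proof}

\subsection{Decoupling and Exact Risk}
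Above the threshold, the entries of the error decouple to first order.

\begin{lemma}\label{lm:dec}
Suppose that Assumption~\ref{asm:sg} holds, $\gamma>0$ and $\ell>r$. Fix $j\le p<i$ and put
\[
g=\lambda_j-(\lambda_i\vee\omega),\qquad\alpha=\frac{(\omega-\lambda_i)_+}{\lambda_j-\omega},\qquad\pi_t=\prod_{s=1}^t\Big(1+\frac\alpha s\Big).
\]
Then for $n\ge2$,
\[
(\what U_n\what U_n^{\T})_{ij}=T_n+\cO\Big(\frac{\ln n}n\Big),\qquad\text{where}\quad T_n=\frac1{ng}\sum_{t=1}^n\frac{\pi_{t-1}}{\pi_n}\,x_{t,i}x_{t,j}.
\]
\end{lemma}

Since $(1+\alpha)g=\lambda_j-\lambda_i$, the leading term satisfies, with $T_0=0$,
\[
T_t=\big(1-\eta_t(\lambda_j-\lambda_i)\big)T_{t-1}+\eta_t\,x_{t,i}x_{t,j},\qquad\eta_t=\frac1{(t+\alpha)g}.
\]
This is the decoupled recursion of \cite{Liang}.
There, one learning rate proportional to $1/(\gamma t)$ must be supplied for all entries.
Here each entry has its own rate, and for $\lambda_i\ge\omega$ it is exactly the rate that reproduces offline PCA.

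\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{asm:sg} holds, $\gamma>0$ and $\ell>r$. As $n\to\infty$ with the distribution fixed,
\begin{equation}\label{eq:phi}
\E\N{\sin\Theta(\what U_n,\cU_p)}_{\F}^2=\frac{\varphi_\ell}n+O\Big(\frac{\ln n}{n^{3/2}}\Big),\qquad
\varphi_\ell=\sum_{j\le p<i}\frac{\E[(u_i^{\T}x)^2(u_j^{\T}x)^2]}{(\lambda_j-\lambda_i)^2-(\omega-\lambda_i)_+^2}.
\end{equation}
The constant of offline PCA is $\varphi_d$, and $\varphi_d\le\varphi_\ell\le\varphi_d/(1-r^2/\ell^2)$.
\end{theorem}
\begin{proof}
Let $\theta_1,\dots,\theta_p$ be the canonical angles.
The proof of Lemma~\ref{lm:dec} also shows that $\sin\Theta=\cO(n^{-1/2})$. Hence
\[
\sum_{j\le p<i}(\what U_n\what U_n^{\T})_{ij}^2=\sum_{k\le p}\sin^2\theta_k\cos^2\theta_k=\N{\sin\Theta}_{\F}^2+\cO(n^{-2}).
\]
Fix $i$ and $j$. The variables $x_{t,i}x_{t,j}$ are i.i.d.\ and centered, and $\pi_t$ is a constant multiple of $t^\alpha(1+O(1/t))$. Thus
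\[
\E T_n^2=\frac{\E[x_{1,i}^2x_{1,j}^2]}{(2\alpha+1)g^2\,n}+O(n^{-2}).
\]
Moreover, $(2\alpha+1)g^2=((1+\alpha)g)^2-(\alpha g)^2=(\lambda_j-\lambda_i)^2-(\omega-\lambda_i)_+^2$.
Lemma~\ref{lm:dec} and the Cauchy--Schwarz inequality now give \eqref{eq:phi}.

If $\ell=d$, then $w_t=0$ and $\omega=\lambda_d$, so FD returns the offline eigenvectors and the terms $(\omega-\lambda_i)_+$ vanish.
For general $\ell>r$, taking $k=p$ in \eqref{eq:omega} gives
\[
\frac{(\omega-\lambda_i)_+}{\lambda_j-\lambda_i}\le\frac\omega{\lambda_p}\le\frac{r-p}{\ell-p}\le\frac r\ell .\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lm:step}}
The matrices $B_t$ and $w_t$ are the positive and negative parts of $A_t-\delta_tI$.
Hence $w_tB_t=0$ and $B_t+\delta_tI=B_{t-1}+x_tx_t^{\T}+w_t$, which we sum over time.
Since $A_t\succeq0$, we also have $w_t\preceq\delta_tI$. This proves item~1.

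The eigenvalues of $A_t-B_t$ lie in $[0,\delta_t]$, and at least $\ell$ of them equal $\delta_t$.
Its first $p$ diagonal entries sum to at most $p\delta_t$, so the others sum to at least $(\ell-p)\delta_t$.
Item~2 follows because $\sum_{s\le t}(A_s-B_s)=S_t-B_t\preceq S_t$.

Since $\Sigma$ is diagonal, $(I-VV^{\T})S_tV=(I-VV^{\T})Z_tV$. Item~1 then gives
\[
B_tV=VH_t+(I-VV^{\T})Z_tV+W_tV .
\]
Multiplying by $w_t$ on the left and by $H_t^{-1}$ on the right proves item~3.\qed

\subsection{Proof of Lemma~\ref{lm:whole}}
Put $\beta=\varepsilon\sqrt{\lambda_p\lambda_*}$.
Let $k\ge p$ be the largest index with $\lambda_k\ge\lambda_p/2$, and set
\[
V=[e_1,\dots,e_k],\qquad P=VV^{\T},\qquad\Sigma_k=V^{\T}\Sigma V,\qquad D_k=V^{\T}DV .
\]
By \eqref{eq:lstar}, $D_k\preceq2\Sigma_k$ and $\lambda_pI_k\preceq2\Sigma_k$.

\paragraph{Step 1: the sketching error on the leading directions.}
We show that
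\begin{equation}\label{eq:WV}
\N{W_nV}_2\le2.5\,\beta n .
\end{equation}
Let $m\le t\le n$. Then \eqref{eq:env} gives $\N{Z_t}_*\le t/10$.
By Lemma~\ref{lm:step}, \eqref{eq:lstar} and $\ell-p\ge24r$,
\begin{equation}\label{eq:Delta}
\Delta_t\le\frac{1.1\,t\,\tail}{24r}\le\frac{t\lambda_*}{20}\le\frac{t\lambda_p}{20}.
\end{equation}
It follows that $H_t\succeq t\Sigma_k-\frac t{10}D_k-\frac{t\lambda_p}{20}I_k\succeq0.7\,t\Sigma_k$.
So $H_t\succeq0.35\,tD_k$ and $H_t\succeq0.35\,t\lambda_pI_k$, which give
\[
\N{H_t^{-1}}_2\le\frac{20}{7t\lambda_p},\qquad
\N{D_k^{1/2}H_t^{-1}}_2\le\N{D_k^{1/2}H_t^{-1/2}}_2\N{H_t^{-1/2}}_2\le\frac{20\sqrt{\lambda_p}}{7t\lambda_p}.
\]
Also $\N{(I-P)Z_tVD_k^{-1/2}}_2\le\sqrt{\lambda_*}\,\N{Z_t}_*$. Define
\[
L=\max_{m\le t\le n}\frac{\N{W_tV}_2}{n^{2/3}t^{1/3}}.
\]
Substituting these bounds and \eqref{eq:env} in \eqref{eq:step}, we get
\[
\N{W_tV-W_{t-1}V}_2\le\frac{20(\beta+L)n^{2/3}}{7\lambda_p}\,\delta_t\,t^{-2/3}.
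\]
By \eqref{eq:Delta}, the partial sums of the sequence $\delta_s\mathbf 1_{\{s>m\}}$ are at most those of the constant sequence $\lambda_p/20$.
The weights $s^{-2/3}$ decrease, so summation by parts gives
\[
\sum_{m<s\le t}\delta_ss^{-2/3}\le\frac{\lambda_p}{20}\sum_{s\le t}s^{-2/3}\le\frac{3\lambda_p}{20}\,t^{1/3}.
\]
For the initial segment, $m\le2(10\varepsilon)^{3/2}n$ implies $m^{2/3}\le20\varepsilon n^{2/3}$. Hence
\[
\N{W_mV}_2\le\Delta_m\le\frac{m\lambda_*}{20}\le\beta n^{2/3}t^{1/3}.
\]
Adding the initial segment and the increments, we find $L\le\beta+\frac37(\beta+L)$.
Thus $L\le2.5\beta$, which proves \eqref{eq:WV}.

\paragraph{Step 2: the eigenvectors.}
Write $\wtd\gamma=\lambda_p-\lambda_{q+1}$.
It suffices to prove the bound $50\beta/\wtd\gamma$ for $q\le k$.
Indeed, if $q>k$, then $\cU_k\subset\cU_q$ and $\lambda_p-\lambda_{k+1}\ge\lambda_p/2\ge\wtd\gamma/2$.
We may also assume $\beta\le\wtd\gamma/50$, since otherwise the bound exceeds~$1$.

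Let $F=W_n/n$ and $\what\Sigma=(B_n+\Delta_nI)/n=\Sigma+Z_n/n+F$.
By \eqref{eq:WV} and \eqref{eq:Delta}, $\N{FP}_2\le2.5\beta$ and $0\preceq F\preceq(\lambda_p/20)I$.
The columns of $U=\what U_n$ are leading eigenvectors of $\what\Sigma$, say $\what\Sigma U=U\what\Lambda$.
Since $\what\Sigma\succeq\Sigma-\varepsilon D$, the Courant--Fischer theorem gives $\what\Lambda\succeq\mu I_p$, where $\mu=(1-\varepsilon)\lambda_p$.
Let $Q$ be the projector onto the last $d-q$ coordinates. We must bound $\N{QU}_2$, and
\begin{equation}\label{eq:QU}
QU=(Q\what\Sigma Q)\,QU\what\Lambda^{-1}+Q(Z_n/n+F)(I-Q)U\what\Lambda^{-1}.
\end{equation}

Consider the first term. We have $\N{F-(I-P)F(I-P)}_2\le2\N{FP}_2\le5\beta$ and $\N{QZ_nQ}_2/n\le\varepsilon\lambda_*\le\beta$.
The matrix $Q[\Sigma+(I-P)F(I-P)]Q$ is block diagonal, with norm at most $\lambda_{q+1}\vee0.55\lambda_p$. Therefore
\[
\N{Q\what\Sigma Q}_2\le\lambda_p-0.45\,\wtd\gamma+6\beta .
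\]

For the second term, $D\preceq\Sigma+\lambda_pI\preceq\what\Sigma+\varepsilon D+\lambda_pI$ implies $U^{\T}DU\preceq(\what\Lambda+\lambda_pI_p)/0.9\preceq4\what\Lambda$.
As $D$ commutes with $Q$,
\[
\N{Q(Z_n/n)(I-Q)U\what\Lambda^{-1}}_2\le\varepsilon\sqrt{\lambda_*}\,\N{D^{1/2}U\what\Lambda^{-1/2}}_2\,\mu^{-1/2}\le2\beta/\mu .
\]
Since $q\le k$, we also have $\N{F(I-Q)}_2\le\N{FP}_2\le2.5\beta$. So \eqref{eq:QU} yields
\[
(0.45\,\wtd\gamma-\varepsilon\lambda_p-6\beta)\,\N{QU}_2\le4.5\,\beta .
\]
If $\lambda_*\le\lambda_p/2$, then $\wtd\gamma\ge\lambda_p/2$, and so $\varepsilon\lambda_p\le\wtd\gamma/5$.
Otherwise $\varepsilon\lambda_p\le\sqrt2\,\beta\le\wtd\gamma/5$.
In both cases the bracket is at least $0.13\,\wtd\gamma$, and $\N{QU}_2\le50\beta/\wtd\gamma$.\qed

\subsection{Proof of Lemma~\ref{lm:env}}
The mean of $D^{-1/2}xx^{\T}D^{-1/2}$ has norm $1$ and trace $p+\tail/\lambda_*\le2r$.
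The scalar $\N{\ul x}_2^2$ has mean $\tail$, and by the triangle inequality its $\psi_1$-norm is at most $\psi^2\tail$.
Apply Lemma~\ref{lm:cov} to both, and then Lemma~\ref{lm:max} to the norm $\N{\cdot}_*$.
For $y\ge1$ and $N\ge8r+y$, this gives
\begin{equation}\label{eq:maxZ}
\Prob\Big\{\max_{t\le N}\N{Z_t}_*>30C_1\psi^2\sqrt{N(8r+y)}\Big\}\le18\,\ee^{-y}.
\end{equation}
For each integer $j\ge0$ with $2^{-j}n\ge m$, take $N_j=\lfloor2^{-j}n\rfloor$ and $y_j=\zeta+j+4$. Then
\[
8r+y_j\le8(r+\zeta)+j\le8(r+\zeta)2^{j/3}.
\]
From $2^j\le n/m\le(10\varepsilon)^{-3/2}$ we get
$N_j\ge2^{-j-1}n\ge50\,\varepsilon^2n\,2^{j/3}\ge50(r+\zeta)2^{j/3}$.
So \eqref{eq:maxZ} applies to each pair $(N_j,y_j)$, and the failure probabilities sum to at most $18\,\ee^{-\zeta-4}/(1-\ee^{-1})\le\ee^{-\zeta}$.

Suppose that none of these failures occurs. Given $t\in[m,n]$, choose $j$ with $2^{-j-1}n<t\le2^{-j}n$. Then
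\[
\N{Z_t}_*\le30C_1\psi^2\sqrt{8n(r+\zeta)}\;2^{-j/3}\le120\,C_1\psi^2\sqrt{n(r+\zeta)}\,(t/n)^{1/3}.
\]
This is \eqref{eq:env} with $C_0=1\vee120C_1$.\qed

\subsection{Proof of Lemma~\ref{lm:limit}}
The argument follows the energy estimate for processes reflected in a convex set~\cite{Tan}.
The set of low-rank matrices is not convex, and we replace the Euclidean inner product by the indefinite form
\[
\ip{A,A'}=\tr(AA')-\frac{\tr A\,\tr A'}\ell
\]
on symmetric matrices. Put $K_t=B_t-tB_*$.
By \eqref{eq:omega}, $\omega\ge\lambda_\ell$, so both $B_t$ and $B_*$ are positive semidefinite of rank less than $\ell$.
Thus $K_t$ has at most $\ell-1$ eigenvalues of each sign.
It follows that $(\tr K_t)^2\le(\ell-1)\N{K_t}_{\F}^2$, and hence
\begin{equation}\label{eq:coercive}
\ip{K_t,K_t}\ge\N{K_t}_{\F}^2/\ell .
\end{equation}

Since $A_t$ has rank at most $\ell$, we have $A_t-B_t=\delta_t\Pi_t$ and $w_t=\delta_t(I-\Pi_t)$, where $\Pi_t$ is an orthogonal projector of rank $\ell$.
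Let $\Gamma=\Sigma-B_*=\omega I-\Omega\succeq0$. By \eqref{eq:level}, $\tr\Gamma=\ell\omega$. We can write
\[
K_t=K_{t-1}+z_t+G_t,\qquad z_t=x_tx_t^{\T}-\Sigma,\qquad G_t=\Gamma-\delta_t\Pi_t .
\]
For every symmetric $A$,
\[
\ip{A,G_t}=\tr(A\Gamma)-\omega\tr A-\delta_t\tr(A\Pi_t)+\delta_t\tr A=\tr\big(A(w_t-\Omega)\big).
\]
The products $B_tw_t$, $B_*\Omega$ and $\Pi_tw_t$ vanish, and a product of two positive semidefinite matrices has nonnegative trace. Therefore
\begin{align*}
\ip{K_t,G_t}&=-\tr(B_t\Omega)-t\tr(B_*w_t)\le-\tr(B_t\Omega),\\
\ip{G_t,G_t}&=\tr(\Gamma w_t)+\delta_t\tr(\Pi_t\Omega)-\tr(\Gamma\Omega)\ge-\ell\omega^2 .
\end{align*}
Evaluate the quadratic form on both sides of $K_t-G_t=K_{t-1}+z_t$ to get
\[
\ip{K_t,K_t}+2\tr(B_t\Omega)\le\ip{K_{t-1},K_{t-1}}+2\ip{K_{t-1},z_t}+\N{z_t}_{\F}^2+\ell\omega^2 .
\]
Summing over $t$ and using \eqref{eq:coercive},
\begin{equation}\label{eq:energy}
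\frac1\ell\N{K_n}_{\F}^2+2\sum_{t\le n}\tr(B_t\Omega)\le2\sum_{t\le n}\ip{K_{t-1},z_t}+\sum_{t\le n}\N{z_t}_{\F}^2+n\ell\omega^2 .
\end{equation}
Each $K_t$ is square integrable because $0\preceq B_t\preceq S_t$, so the first sum on the right has mean zero.
Also $\E\N{z_t}_{\F}^2\le M_4$ and $\ell\omega^2\le\lambda_{1\sim d}^2/\ell\le M_4/\ell$.
The right side of \eqref{eq:energy} thus has mean at most $(1+1/\ell)M_4n$.
Both terms on the left are nonnegative, and the two claims follow.\qed

\subsection{Proof of Lemma~\ref{lm:dec}}
We keep the notation $K_t,z_t$ of the preceding proof.

\paragraph{Step 1: moment bounds.}
Suppose that $\N{K_t}_{L^b}=O(\sqrt t)$ for some $b\ge2$.
Since $z_t$ is independent of $K_{t-1}$, \eqref{eq:burk} shows that the right side of \eqref{eq:energy} has $L^b$-norm $O(n)$.
Hence $\N{K_n}_{L^{2b}}=O(\sqrt n)$.
The case $b=2$ holds by Lemma~\ref{lm:limit}, so $K_t=\cO(\sqrt t)$ by induction.
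By \eqref{eq:burk}, $Z_t=\cO(\sqrt t)$ as well.
Taking traces in $S_t-B_t=\sum_{s\le t}\delta_s\Pi_s$, and then using item~1 of Lemma~\ref{lm:step}, we obtain
\begin{gather*}
\Delta_t-t\omega=\tr(Z_t-K_t)/\ell=\cO(\sqrt t),\\
\wtd W_t:=W_t-t\Omega=K_t-Z_t+(\Delta_t-t\omega)I=\cO(\sqrt t).
\end{gather*}
Finally, $B_{t-1}$ has rank less than $\ell$, so Weyl's inequality gives $\delta_t\le\N{x_t}_2^2$. Thus $w_t=\cO(1)$.

\paragraph{Step 2: the recursion for one entry.}
Let $\mu=\lambda_j-\omega$, which is positive by \eqref{eq:level}. Then $B_*e_j=\mu e_j$ and $\Omega e_j=0$. Define
\[
y_t=(Z_t+W_t)e_j=K_te_j+(\Delta_t-t\omega)e_j=\cO(\sqrt t).
\]
The identity $w_tB_te_j=0$ reads $t\mu\,w_te_j=-w_tK_te_j$.
It shows first that $w_te_j=\cO(t^{-1/2})$, and then that
\[
w_te_j=-\frac{w_ty_t}{t\mu}+\frac{\Delta_t-t\omega}{t\mu}\,w_te_j=-\frac{w_ty_t}{t\mu}+\cO(1/t).
\]
Put $b_t=e_i^{\T}y_t=(K_t)_{ij}$. From $y_t-y_{t-1}=z_te_j+w_te_j$ and $\Omega_{ii}=\alpha\mu$ we get
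\[
\Big(1+\frac\alpha t\Big)b_t=b_{t-1}+x_{t,i}x_{t,j}-\frac{e_i^{\T}(w_t-\Omega)y_t}{t\mu}+\cO(1/t).
\]
Multiply by $\pi_{t-1}/\pi_n\le1$ and sum over $t$. With $a_t=\pi_{t-1}/(t\pi_n)$,
\begin{equation}\label{eq:bn}
b_n=ngT_n-\frac1\mu\,e_i^{\T}\sum_{t\le n}a_t(\wtd W_t-\wtd W_{t-1})y_t+\cO(\ln n).
\end{equation}

\paragraph{Step 3: the remainder.}
The increments of $\wtd W_t$ need not be small, so we sum by parts, as is usual in stochastic approximation with dependent noise.
The sum in \eqref{eq:bn} equals
\[
a_n\wtd W_ny_n-\sum_{t<n}(a_{t+1}-a_t)\wtd W_ty_t-\sum_{t<n}a_{t+1}\wtd W_tw_{t+1}e_j-\sum_{t<n}a_{t+1}\wtd W_tz_{t+1}e_j .
\]
Here $a_t\le1/t$ and $a_{t+1}/a_t=(t+\alpha)/(t+1)$, so $|a_{t+1}-a_t|\le|\alpha-1|/t^2$.
The first term is $\cO(1)$.
The summands of the next two terms are $\cO(1/t)$, uniformly in $n$.
The last term is a sum of martingale differences of size $\cO(t^{-1/2})$, and is $\cO(\sqrt{\ln n})$ by \eqref{eq:burk}. Therefore
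\begin{equation}\label{eq:Kij}
(K_n)_{ij}=ngT_n+\cO(\ln n).
\end{equation}

\paragraph{Step 4: the projector.}
Let $P_*$ be the projector onto $\cU_p$, and let $J=\what U_n\what U_n^{\T}-P_*$.
By Lemma~\ref{lm:DK} and Step~1, both $\sin\Theta(\what U_n,\cU_p)$ and $J$ are $\cO(n^{-1/2})$.
Now $P_*+J$ commutes with $B_*+K_n/n$, and $P_*$ commutes with $B_*$. Hence
\[
JB_*-B_*J=(K_nP_*-P_*K_n)/n+\cO(1/n).
\]
The $(i,j)$ entry of this identity is $gJ_{ij}=(K_n)_{ij}/n+\cO(1/n)$.
Together with \eqref{eq:Kij}, this proves the lemma.\qed

\section{Conclusion}\label{sec:concl}
On i.i.d.\ data, the bias of the Frequent Directions sketch commutes with the covariance matrix in the limit.
It changes the eigenvalues and leaves the principal subspace intact, provided that $\ell$ exceeds the effective rank $r$.
Following the off-diagonal entries as in \cite{Liang}, we showed that a sketch of size $25r$ attains the offline rate at finite sample sizes, and we found the exact asymptotic risk for every $\ell>r$.

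Three cases are not covered.
We have not treated the boundary $\ell=r$.
For $r<\ell<25r$, our finite-sample bound is only the weaker one of Theorem~\ref{thm:threshold}.
Finally, the buffered version of FD satisfies Theorem~\ref{thm:main}, but we have not determined its threshold or its exact risk.

\end{document}
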